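\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\begin{document}

\title{The photon cost of optimal qubit state estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\setlength{\parindent}{0pt}
\setlength{\parskip}{1mm}
\noindent
We determine how much light $n$ identically prepared qubits must radiate for their state to be estimated optimally. The qubits decay collectively into a field in the vacuum state. The observer may store and measure the emitted light in any way, without loss, and apply collective rotations that depend on the results. There is no other access to the qubits.

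At every state which is neither pure nor totally mixed, the local minimax risk found by Gu\c{t}\u{a}, Janssens and Kahn can be attained with mean photon number at most $N_n$ if and only if $N_n/\sqrt n\to\infty$. For $N_n\geq(\ln n)^2$, the minimax risk in squared trace norm is of order $1/n+1/N_n^2$.

If the eigenvalues are known and distinct, the cost drops to $\frac12\ln n$. An error of the optimal order requires $\frac12\ln n-O(1)$ photons, and $\frac12\ln n+a_n$ photons suffice for the optimal constant whenever $a_n\to\infty$.

The lower bounds put no limit on the duration of the experiment, the amount of feedback or the size of the observer's quantum memory.
\end{abstract}

\section{Introduction}

Suppose that $n$ qubits are prepared in the same unknown state $\rho=\frac12(\mathbf 1+\br\cdot\sigma)$, and that a joint measurement produces an estimator $\hat\rho$ with Bloch vector $\hat\br$. Its {\it risk} is
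\[
R(\rho)=\E\|\hat\rho-\rho\|_1^2=\E|\hat\br-\br|^2 .
\]
Let $r=|\br|$, and let $\mu=(1+r)/2$ be the larger eigenvalue of $\rho$. Gu\c{t}\u{a}, Janssens and Kahn \cite{GJK} proved that, away from the totally mixed state, the best asymptotic value of $nR$ in the local minimax sense is
\begin{equation}\label{eq.opt}
R_*(r)=8\mu-4\mu^2=3+2r-r^2 .
\end{equation}
They also gave a physical scheme which attains it. First, $n^{1-\kappa}$ qubits are measured separately, and the others are rotated towards their ground state. These then emit spontaneously into a field, which is read by heterodyne detection. Finally the eigenvalues are measured through a second coupling, to the energy of the qubits.

The constant \eqref{eq.opt} cannot be improved. But once the measurement is implemented by letting the qubits radiate, there is a second quantity to optimize: the number of photons which carry the information out. In \cite{GJK} the emission stage produces of the order of $n^\kappa$ photons, and the second coupling produces a coherent state with many more than $n$. On the other hand, a state given to accuracy $n^{-1/2}$ contains only $O(\ln n)$ bits. We ask how few photons suffice if spontaneous emission is the {\it only} source of information, while rotations and feedback are free.

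There are two answers. The eigenvectors cost $\frac12\ln n$ photons. Theorem \ref{th.direction} shows that a protocol emitting $N$ photons on average estimates a uniformly random direction with mean square error at least $ce^{-2N}$. For known $r>0$ it also shows that $\frac12\ln n+a_n$ photons do as well, asymptotically, as the best joint measurement, for any $a_n\to\infty$.

The eigenvalues cost $\sqrt n$ photons. Our main result, Theorem \ref{th.main}, says that for $0<r<1$ the risk \eqref{eq.opt} is attainable with $N_n$ photons exactly when $N_n/\sqrt n\to\infty$. The lower bound holds even if the state is known to lie in a ball of radius $n^{-1/2+\epsilon}$. The protocol which matches it works uniformly on the whole Bloch ball, including the totally mixed state.

The construction makes use of the fully {\it excited} state twice. In the localization stage we flip the collective spin rapidly between the two poles. The light emitted near one pole is the phase conjugate of the light emitted near the other, and measuring the two together gives the factor $\frac12$ in $\frac12\ln n$. In the last stage we count $k$ photons from the excited state. This prepares a Dicke state with which the total spin can be measured to relative accuracy of order $1/k$.

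The main difficulty is to show that nothing better is possible. Feedback can create highly entangled states of the qubits, and it can drag the spin around the sphere for an arbitrarily long time with almost no emission. The oscillator approximation of \cite{GJK} is therefore not available. Instead we compare two values of the total spin by means of a map which follows the feedback (Theorem \ref{th.compare}).

Section \ref{sec.model} discusses earlier work and defines the protocols. Section \ref{sec.evolution} contains two estimates valid for all of them, and Section \ref{sec.measurement} describes our measurements. The photon costs are determined in Sections \ref{sec.direction} and \ref{sec.main}. Three technical proofs are given in the appendices.

\section{State estimation with emitted light}\label{sec.model}

When all joint measurements are allowed, optimal qubit estimation is well understood. We refer to \cite{MP} for pure states, to \cite{CEM} for mixed states with known eigenvalues, and to \cite{Bagan,HM,GK,GJK} for the general case. Continuous and sequential weak measurements of the collective spin are studied in \cite{CRD,Shojaee}, and new implementations of optimal multiparameter measurements are proposed in \cite{Tsang,Zhou}. Photon numbers have been bounded from below for other tasks, such as the discrimination of absorbing objects \cite{MMP} and two-state readout \cite{NG}. Feedback on superradiant emission is used in \cite{YH} to improve counting precision. We know of no earlier determination of the emission needed for state estimation.

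Several of our tools are borrowed. The advantage of antiparallel spins and of phase conjugate beams is due to \cite{GP,CI}. We use Markovian feedback \cite{WM}, heralded collective excitations \cite{DLCZ}, the sensitivity of number states to displacements \cite{Wolf}, and a multiscale schedule as in \cite{Higgins}. In the lower bounds we follow the overlap of two evolutions, as in \cite{MMP,Molmer}. We also bound the Fisher information by a choice of purification \cite{FI}, and apply a van Trees argument \cite{GL}.

Throughout, $c$ and $C$ are positive constants whose values may change. They are absolute unless we say otherwise. We write $\TV$ for the total variation distance, with values in $[0,1]$.

\subsection{Emission protocols}

Let $\bJ=\frac12\sum_i\sigma^{(i)}$ be the collective spin, $J_\pm=J_x\pm iJ_y$ and $L=J_+$. As in \cite{GJK}, spin up is the ground state, and emission into a vacuum field is described by the quantum stochastic differential equation \cite{HP}
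\begin{equation}\label{eq.qsde}
dU_t=\bigl(L\,dA_t^*-L^*dA_t-\tfrac12L^*L\,dt\bigr)U_t .
\end{equation}
We have absorbed the coupling constant into the unit of time.

An {\it emission protocol} is run by an observer with an arbitrary quantum memory, whose initial state does not depend on $\rho$. It consists of finitely many rounds of the following form.
\begin{enumerate}
\item The memory is measured. The record of all results so far determines a rotation $u\in SU(2)$ and a duration $h\geq0$.
\item The pulse $u^{\otimes n}$ is applied to the qubits.
\item The qubits evolve by \eqref{eq.qsde} for time $h$ with a fresh vacuum field, which then becomes part of the memory.
\end{enumerate}
A final measurement of the memory gives the estimator.

Here a measurement is a family of operators $F_y$ from the memory to a new memory, with $\int F_y^*F_y\,dy=\mathbf 1$ for some measure $dy$. It may depend on the earlier results. This covers randomization and any processing of the light, since discarded systems can be kept in the memory.

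Photons are emitted at the rate $\langle L^*L\rangle$. The {\it cost} of the protocol is their mean number
\[
N(\rho)=\E\int\langle L^*L\rangle\,dt ,
\]
where the integral runs over all rounds. The pulses are classical controls and are not counted.

Our lower bounds do not depend on the number of rounds, so they pass to continuous time limits. In the constructions we let a step length tend to zero and a waiting time tend to infinity at fixed $n$, and we compute in the limit. Finite protocols satisfy the resulting bounds up to an arbitrarily small error.

\subsection{The block decomposition}

We recall some facts from \cite{CEM,GJK}. The space $(\mathbb C^2)^{\otimes n}$ is a sum of spin $j$ representations, and both $\rho^{\otimes n}$ and the protocols respect this decomposition. We may thus regard $j$ as a conserved random variable, unknown to the observer, and ignore the multiplicity spaces. We write $p=2j$, and $K=j-J_z$ for the number of excitations. Its eigenvectors $\ket k$, $0\le k\le p$, satisfy
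\[
L\ket k=\sqrt{k(p-k+1)}\,\ket{k-1}.
\]
The distribution of $j$ is
\begin{equation}\label{eq.pj}
\PP_\rho(j)=\binom n{n/2+j}\mu^{n/2+j}(1-\mu)^{n/2-j}\cdot\frac{2j+1}{n/2+j+1}\sum_{k=0}^{2j}\Bigl(\frac{1-\mu}\mu\Bigr)^k .
\end{equation}
If $r$ is bounded away from zero, the factor multiplying the binomial probability is bounded, and it tends to one when $2j/n-r\to0$. For all states,
\begin{equation}\label{eq.moments}
\bigl\langle|\bJ-\tfrac n2\br|^2\bigr\rangle=\tfrac n4(3-r^2),\qquad \tfrac n2r\leq\E j\leq\tfrac n2r+\sqrt n ,
\end{equation}
where the inequalities follow from $|\langle\bJ\rangle|\leq\E j\leq\langle|\bJ|^2\rangle^{1/2}$.

Let $\ket{p,\bw}$ be the coherent spin state with direction $\bw\in S^2$. For $r<1$, the state in block $j$ is the mixture of these states with density proportional to
\begin{equation}\label{eq.P}
(1-\br\cdot\bw)^{-p-2}.
\end{equation}
Indeed, the block is proportional to the restriction of $\rho^{\otimes p}$ to the symmetric subspace. By Wick's formula this is proportional to $\E(\ket g\bra g)^{\otimes p}$, for a complex Gaussian vector $g$ with covariance $\rho$. Integrating over the length of $g$ gives \eqref{eq.P}.

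\section{Time evolution under feedback}\label{sec.evolution}

Fix a protocol and a spin $j\geq\frac12$. After purification, the initial state is a vector $\psi_0$. Each record $x$ determines an unnormalized {\it branch} $\psi_x$, which is a vector of the spin, the memory and the purifying system. It depends linearly on $\psi_0$, and $\|\psi_x\|^2$ is the probability density of $x$.

During emission, two branches with the same record satisfy
\begin{equation}\label{eq.gen}
\frac d{dt}\langle\psi',X\psi\rangle=\langle\psi',\LL(X)\psi\rangle,\qquad \LL(X)=\tfrac12[L^*,X]L+\tfrac12L^*[X,L],
\end{equation}
for every operator $X$ of the qubits. In particular,
\begin{equation}\label{eq.genJ}
\LL(J_z)=L^*L,\qquad \LL(L)=-J_zL,\qquad \LL(L^*)=-L^*J_z=-(J_z+1)L^* .
\end{equation}

\subsection{Disturbance of the spin}

By the situation {\it at time $t$} we mean that the protocol is interrupted when its total emission time reaches $t$, unless it has already finished. Let $1_t$ indicate that it is still running, and let $P(t)$ be the probability of this event. Let $O\in SO(3)$ be the product of the pulses applied so far. Then $\bG=O^{-1}\bJ$ is the spin in the frame which moves with the pulses.

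For a family of branches, the squared norm is integrated over the records, and summed over the index $a=x,y,z$ if there is one. The mean emission rate is thus $\nu(t)=\|1_tL\psi\|^2$, and the cost is $\int_0^\infty\nu\,dt$.

\begin{lemma}\label{lem.drift}
Let $\psi^a$ be the branches obtained from the initial vector $J_a\psi_0$. Let $\phi_a$ be the time integral of a bounded real function $\dot\phi_a$ of time and of the past record, and put $\chi_a=\psi^a-(G_a+\phi_a)\psi$. Then
\begin{equation}\label{eq.chi}
\|\chi(t)\|\leq\Bigl(2j(j+1)\int_0^tP\,ds\Bigr)^{1/2}+\int_0^t\bigl\|1_s(\LL(\bG)+\dot\phi)\psi\bigr\|\,ds .
\end{equation}
For every $\bv\in\mathbb R^3$, the quantity $D(t)=\|(\bG-\bv)\psi\|$ satisfies
\begin{equation}\label{eq.D}
D(t)\leq D(0)+Cj\Bigl(\int_0^tP\,ds\Bigr)^{1/2}+Cj\int_0^t\sqrt{\nu+jP}\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Pulses and measurements do not change $\|\chi\|$. For selfadjoint $X$ we have
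\[
\LL(X^2)=X\LL(X)+\LL(X)X+[X,L]^*[X,L].
\]
Expanding the square and using \eqref{eq.gen}, we find on each running branch
\[
\frac d{dt}\|\chi_a\|^2=-2\,\mathrm{Re}\langle\chi_a,(\LL(G_a)+\dot\phi_a)\psi\rangle+\|[G_a,L]\psi\|^2 .
\]
Moreover $\sum_a[G_a,L]^*[G_a,L]=2J_z^2+L^*L\leq2j(j+1)$. Now $(f^2)'\leq\alpha+2\beta f$ with $\alpha,\beta\geq0$ and $f(0)=0$ implies $f\leq(\int\alpha)^{1/2}+\int\beta$. This gives \eqref{eq.chi}.

For \eqref{eq.D}, take $\phi=0$ and write $(G_a-v_a)\psi=(\psi^a-v_a\psi)-\chi_a$. The first family has constant norm $D(0)$. By \eqref{eq.genJ} and $LL^*\leq L^*L+2j$, the last integrand in \eqref{eq.chi} is at most $Cj\sqrt{\nu+jP}$.
\end{proof}

\subsection{Comparing two values of the total spin}

The next result says that a relative change $\delta$ in the total spin cannot be reliably detected with much fewer than $1/\delta$ photons.

\begin{theorem}\label{th.compare}
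Let $2\leq m\leq p$ and $\bw\in S^2$. Run the same emission protocol on $\ket{p,\bw}$ and on $\ket{p+m,\bw}$. Let $\PP,\PP'$ be the distributions of the record, and let $N,N'$ be the costs. Then
\[
\TV(\PP,\PP')\leq\frac12+C\,\frac mp\,(N+N').
\]
\end{theorem}

The idea is to supplement the smaller system with $m$ qubits which do not radiate. Their common state is a classical {\it pointer}, which undergoes the pulses and otherwise relaxes towards the nearer of the two poles. The overlap of the two evolutions then decreases only when photons are emitted or when the pointer is away from the ground state. A Lyapunov function shows that the second effect is also paid for in photons. The proof is in Appendix \ref{app.compare}.

\section{The measurement}\label{sec.measurement}

In this section we assume that an approximation $\lambda$ of $j$ is known. We identify $\mathbb C\times\mathbb R$ with $\mathbb R^3$.

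\subsection{Localization and heterodyne detection}

Fix a small $\epsilon>0$. We begin with a Haar random pulse. We then run the following cycle repeatedly, with a clock $t$ going from $t_0=\lambda^{-2}$ to $t_1=\epsilon/\lambda$ in small steps $h$.

Let the qubits emit for time $h/2$, apply a $\pi$ pulse about the $x$ axis, let them emit for time $h/2$, and undo the pulse. Let $b_1,b_2$ be the modes with constant profile in the two pieces of light. With a beamsplitter and two homodyne detectors, measure the commuting quadratures
\[
X=\frac{b_1^*+b_2^*}{\sqrt2}+\mathrm{h.c.},\qquad Y=\frac{i(b_1^*-b_2^*)}{\sqrt2}+\mathrm{h.c.}
\]
Then apply the pulse $\exp\bigl(ig\sqrt h\,(XJ_y-YJ_x)\bigr)$, with gain $g=1/(2\lambda t)$.

At time $t_1$ we stop the feedback and let the qubits decay completely. As in \cite{GJK}, we perform heterodyne detection of the exponential mode, here $f(t)=\sqrt{2\lambda}\,e^{-\lambda t}$. Let $Z\in\mathbb C$ be $\sqrt{2\lambda}$ times the result, and let $O$ be the product of all the pulses.

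\begin{theorem}\label{th.readout}
Let $\lambda^{-1/9}\leq\epsilon\leq1/100$ and $|j/\lambda-1|\leq\delta\leq\epsilon$. For every initial state of spin $j$, this procedure costs at most
\[
\tfrac12(1+C\delta)\ln\lambda+C/\epsilon
\]
photons, and $\E|Z|^2\leq C\lambda/\epsilon$. For every $\bv\in\mathbb R^3$,
\begin{equation}\label{eq.readout}
\bigl(\E|O^{-1}(Z,j)-\bv|^2\bigr)^{1/2}\leq\bigl(\langle|\bJ-\bv|^2\rangle+j\bigr)^{1/2}+C\sqrt{\lambda\epsilon},
\end{equation}
where the bracket refers to the initial state.
\end{theorem}

\begin{proof}
{\it The feedback stage.} The $\pi$ pulse turns $J_+$ into $J_-$. Let $Q=J_x^2+J_y^2$, and let $\Omega$ be the vacuum. A cycle emits $h\langle Q\rangle+o(h)$ photons. Before the feedback pulse it maps $\psi$ to
\[
\bigl(\mathbf 1+\sqrt h\,(XJ_x+YJ_y)-\tfrac h2Q\bigr)\psi\otimes\Omega ,
\]
up to two-photon terms of norm $O(h)$ and a remainder $O(h^{3/2})$.

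Put $C_1=J_x+igJ_y$ and $C_2=J_y-igJ_x$. After the pulse, the component along the vacuum is $\mathbf 1-\frac h2(C_1^*C_1+C_2^*C_2)+O(h^{3/2})$. The orthogonal component is $\sqrt h\,(XC_1+YC_2)\Omega+O(h)$. As $h\to0$, the averaged state therefore obeys the Lindblad equation with jump operators $C_1,C_2$. Equivalently, the jump operators are $(g+1)J_+/\sqrt2$ and $(g-1)J_-/\sqrt2$.

Hence $K$ is distributed as a birth and death process with rates
\begin{equation}\label{eq.bd}
k\to k-1:\ \tfrac12(g+1)^2k(p-k+1),\qquad k\to k+1:\ \tfrac12(g-1)^2(k+1)(p-k).
\end{equation}
Because of the random pulse, it starts from the uniform distribution. We show in Appendix \ref{app.bd} that
\begin{equation}\label{eq.k12}
\E K(K-1)\leq C\lambda^2\Bigl(\frac{t_0}t\Bigr)^{5/4},\qquad \E K\leq\frac{1+C\delta}{4jt}+C\lambda\Bigl(\frac{t_0}t\Bigr)^{5/4}.
\end{equation}
Since $Q\leq j+2jK$, this stage costs at most $\frac12(1+C\delta)\ln(t_1/t_0)+C$ photons. Also $\nu\leq C/t$, so \eqref{eq.D} shows that at its end
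\[
D\leq\langle|\bJ-\bv|^2\rangle^{1/2}+C\sqrt{\lambda\epsilon}.
\]
At that moment, \eqref{eq.k12} and $\epsilon\geq\lambda^{-1/9}$ give
\begin{equation}\label{eq.kend}
\E K\leq C/\epsilon,\qquad \E K^2\leq C\lambda\epsilon .
\end{equation}

{\it The final decay.} This costs $\E K$ photons, and $\E|Z|^2\leq2\lambda(\E K+1)$. It remains to prove \eqref{eq.readout}.

Restart the clock, write $B_t=U_t^*BU_t$ for an operator $B$ of the qubits, and let $\psi$ include the fresh vacuum. Let $A$ be $\sqrt{2\lambda}$ times the annihilation operator of the output mode $f$, in the Heisenberg picture. The quantum It\^o rule gives $dA_t^{\rm out}=dA_t+L_t\,dt$ and $dL_t=-(J_zL)_t\,dt-2(J_z)_t\,dA_t$. Since $dA_t$ annihilates the vacuum,
\[
A\psi=2\lambda\int_0^\infty e^{-\lambda t}L_t\psi\,dt,\qquad L\psi=\int_0^\infty e^{-\lambda t}\bigl((J_z+\lambda)L\bigr)_t\psi\,dt .
\]
We have $L^*(J_z-\lambda)^2L\leq pK(\delta\lambda+K)^2$, and $K\leq p$ can only decrease during the decay. By \eqref{eq.kend},
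\begin{equation}\label{eq.AL}
\|(A-L)\psi\|^2\leq C(\delta^2\lambda\,\E K+\E K^2)\leq C\lambda\epsilon .
\end{equation}
Write $O\bv=(z,z_3)$. Heterodyne detection gives
\[
\E|(Z,j)-O\bv|^2=\|(A-z)\psi\|^2+2\lambda+\|(j-z_3)\psi\|^2 .
\]
By \eqref{eq.kend} and \eqref{eq.AL}, replacing $A$ by $L$ and $j$ by $J_z$ changes the square root of the right side by at most $C\sqrt{\lambda\epsilon}$. After this replacement, the right side equals
\[
D^2+2\lambda-(j-\E K)\leq D^2+j+C\lambda\epsilon .
\]
This proves \eqref{eq.readout}.
\end{proof}

\subsection{Measuring the total spin by photon counting}

The qubits are now in the ground state $\ket0$ of their block. A {\it trial} with parameters $k,\theta$ goes as follows. Apply a $\pi$ pulse, count photons until $k$ have arrived, and apply another $\pi$ pulse. This prepares $\ket k$ for every $p\geq k$. (If the photons do not arrive, give up after a long wait.) Then apply the pulse $e^{\theta(L^*-L)}$, let the qubits decay completely, and count the photons again.

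The second count has distribution
\[
P_p(l)=\bra le^{\theta(L^*-L)}\ket k^2 ,
\]
and the qubits are back in $\ket0$, so trials can be repeated independently. The mean of the second count is $j-(j-k)\cos2\theta$. Thus a trial costs at most $2k+p\theta^2$ photons.

\begin{lemma}\label{lem.count}
There are constants $0<\eta<1/3$ and $c_0>0$ with the following property. Let $q$ be a sufficiently large integer, $q^{1/4}\leq\Delta\leq\eta q$ and $k=\lfloor\eta q/\Delta\rfloor$. Then there is an angle $0<\theta\leq2\sqrt{k/q}$ such that for all integers $p,p'\in[q-\Delta,q+\Delta]$,
\[
\TV(P_p,P_{p'})\leq C\,\frac{|p-p'|}\Delta,\qquad\text{and}\qquad \TV(P_p,P_{p'})\geq c_0\ \text{ if }\ |p-p'|\geq\frac\Delta4 .
\]
\end{lemma}

The proof is in Appendix \ref{app.count}. We apply the lemma on a sequence of scales.

\begin{lemma}\label{lem.spin}
Let $n$ be large, $n^{1/3}\leq\lambda\leq n$ and $\Delta_*\geq n^{1/3}$. There is a procedure consisting of $O(\ln^2n)$ trials which, whenever $|j/\lambda-1|\leq\eta/5$, costs at most $Cn/\Delta_*$ photons and returns $\hat\jmath$ with $\E(\hat\jmath-j)^2\leq3\Delta_*^2$.
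\end{lemma}

\begin{proof}
Suppose first that $|p-q|\leq\Delta$, with $q,\Delta$ as in Lemma \ref{lem.count}. Choose a net of boundedly many integers in $[q-\Delta,q+\Delta]$, such that every admissible $p$ has a net point $p^\circ$ with $|p-p^\circ|\leq\Delta/4$ and $\TV(P_p,P_{p^\circ})\leq c_0/4$. For each pair of net points, fix an event attaining their total variation distance.

Perform $M$ trials. Let $q'$ be the net point whose probabilities for these events are closest, in the maximum norm, to the observed frequencies. By Hoeffding's inequality, all frequencies are within $c_0/8$ of their means with probability at least $1-Ce^{-cM}$. In that case $\TV(P_{q'},P_{p^\circ})\leq3c_0/4$, and therefore $|q'-p|\leq\Delta/2$.

Start from $q_0=\lceil2\lambda\rceil$, and put $\Delta_i=2^{-i-1}\eta\lambda$. Let $I$ be the first index with $\Delta_I\leq\Delta_*$. For $i<I$, obtain $q_{i+1}$ from $(q_i,\Delta_i)$ as above, using $C(I-i)$ trials so that the failure probability is at most $8^{-(I-i)}$. Since $|q_{i+1}-q_i|\leq\Delta_i$, all $q_i$ lie in $[\lambda,3\lambda]$, so the parameters are always admissible.

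If the first failure occurs at step $i$, then $|q_I-p|\leq3\Delta_i$. Hence
\[
\E(q_I-p)^2\leq\Delta_I^2\Bigl(1+9\sum_{i<I}2^{-(I-i)}\Bigr)\leq10\Delta_*^2 ,
\]
and we take $\hat\jmath=q_I/2$. With or without failures, the cost is at most $\sum_{i<I}C(I-i)\lambda/\Delta_i\leq Cn/\Delta_*$.
\end{proof}

\section{The photon cost of the eigenvectors}\label{sec.direction}

In this section $r$ is known, and we estimate $\bs=\br/r$ by a unit vector $\hat\bs$. With arbitrary joint measurements, the optimal asymptotic value of $n\,\E|\hat\bs-\bs|^2$ is $2(1+r)/r^2$ \cite{CEM,HM}.

\begin{theorem}\label{th.direction}
Let $0<r\leq1$.

(a) If $\bs$ is uniformly distributed, then for every $n$ and every emission protocol with average cost $N$,
\[
\E|\hat\bs-\bs|^2\geq c\,e^{-2N},
\]
with an absolute constant $c$. In particular, an error $O(1/n)$ requires $N\geq\frac12\ln n-O(1)$.

(b) Fix $r$ and let $a_n\to\infty$. For large $n$ there are emission protocols, depending on $r$, such that uniformly in $\bs$
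\[
N(\rho)\leq\tfrac12\ln n+a_n,\qquad n\,\E|\hat\bs-\bs|^2\leq\frac{2(1+r)}{r^2}+o(1).
\]
\end{theorem}

\begin{proof}
(a) We first treat the state $\ket{p,\bw}$ with $\bw$ uniform. Write $R=\E|\hat\bs-\bw|^2$. We shall prove that
\begin{equation}\label{eq.logbound}
N\geq\tfrac12\ln(1/R)-C .
\end{equation}
Every measurement has $R\geq2/(j+1)$ \cite{MP}. We may thus assume that $j\geq1$ and $1/j\leq R<1$. Put
\[
t_0=j^{-2},\qquad t_1=1/(j^2R)\leq1/j .
\]
From now on, squared norms are also averaged over $\bw$; Lemma \ref{lem.drift} holds with the same proof. Let $\bar D$ be the supremum of $\|(\bG-j\bw)\psi\|$ over $t\leq t_1$. The initial value of this norm is $\sqrt j$, so \eqref{eq.D} gives
\begin{equation}\label{eq.Dbar}
\bar D\leq C\sqrt j+Cj\int_0^{t_1}\sqrt\nu\,dt .
\end{equation}

{\it Information available at time $t$.} Let $q_x(\bw)=\|\psi_x\|^2$ be the density of the record at time $t\leq t_1$. Its derivative under rotation of $\bw$ about the axis $a$ is
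\[
2\,\mathrm{Im}\langle\psi_x,\psi^a_x\rangle=2\,\mathrm{Im}\langle\psi_x,\chi_{a,x}\rangle ,
\]
for any choice of $\phi$ in Lemma \ref{lem.drift}. The Fisher information $I=\E|\nabla\ln q_x(\bw)|^2$ is therefore at most $4\|\chi\|^2$.

By \eqref{eq.genJ}, $\LL(G_a)$ is a selfadjoint quadratic form in $\bG$ with bounded coefficients. Let $-\dot\phi_a$ be the real part of its value at $j\bw$. Since
\[
G_aG_b-j^2w_aw_b=G_a(G_b-jw_b)+jw_b(G_a-jw_a),
\]
the last integrand in \eqref{eq.chi} is at most $Cj\bar D$. Hence
\begin{equation}\label{eq.I}
\sqrt I\leq2\sqrt{2j(j+1)t}+Cjt\bar D .
\end{equation}

{\it Emission at time $t$.} Let $\be=O^{-1}(0,0,1)$ if the protocol is still running, and $\be=\hat\bs$ otherwise. This is a function of the record. Put $u=\E|\be\times\bw|^2$.

The function $F(\bw)=\frac12(\be\cdot\bw)^2$ has spherical Laplacian $3|\be\times\bw|^2-2$, and $|\nabla F|\leq|\be\times\bw|$. Integration by parts and the Cauchy--Schwarz inequality give
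\begin{equation}\label{eq.vt}
2-3u\leq\sqrt{uI}.
\end{equation}
On a running branch, $j|\be\times\bw|$ is the modulus of the number obtained by substituting $j\bw$ for $\bG$ in $L$. On a finished branch, $|\be\times\bw|\leq|\hat\bs-\bw|$. Consequently
\begin{equation}\label{eq.u}
j\sqrt u\leq\sqrt\nu+\sqrt2\,\bar D+j\sqrt R .
\end{equation}
Put $\beta(t)=(2t)^{-1/2}$, and let $t_0\leq t\leq t_1$. Either $j\sqrt u\geq\beta$, or $u\leq1/(2j^2t)$. In the second case, \eqref{eq.I} and \eqref{eq.vt} give
\[
j\sqrt u\geq\beta\Bigl(1-\frac3{4j^2t}-\frac1{2j}-C\sqrt t\,\bar D\Bigr).
\]
In both cases, \eqref{eq.u} and $t\leq1/j$ yield
\begin{equation}\label{eq.rate}
\sqrt\nu-\beta\geq-\frac{2\beta}{j^2t}-C\bar D-j\sqrt R .
\end{equation}

{\it Integration.} Let $W^2=\int_{t_0}^{t_1}(\sqrt\nu-\beta)^2dt$. We use $\sqrt\nu\leq j+1$ on $[0,t_0]$ and the Cauchy--Schwarz inequality on $[t_0,t_1]$. Then \eqref{eq.Dbar} becomes $\bar D\leq C\sqrt j\,(1+W)$. Since $\int_0^{t_1}\beta\,dt=\sqrt{2t_1}$, it follows from \eqref{eq.rate} that
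\[
N\geq\int_{t_0}^{t_1}\beta^2dt+2\int_{t_0}^{t_1}\beta(\sqrt\nu-\beta)\,dt+W^2\geq\tfrac12\ln(1/R)-C(1+W)+W^2 .
\]
Minimizing over $W$ proves \eqref{eq.logbound}.

{\it Mixed states.} By \eqref{eq.P}, we may regard the qubits as prepared in $\ket{p,\bw}$ with $(p,\bw)$ random. Given $p$, the direction $\bw$ is uniform, and $\E(\bs\,|\,p,\bw)=\gamma_p\bw$ with $0\leq\gamma_p\leq1$. Let $R_p$ and $N_p$ be the error for $\bw$ and the cost, conditionally on $p$. Then
\[
\E\bigl(|\hat\bs-\bs|^2\,\big|\,p\bigr)=2(1-\gamma_p)+\gamma_pR_p\geq\min\{2,R_p\}\geq ce^{-2N_p}.
\]
Jensen's inequality completes the proof of (a).

(b) Apply Theorem \ref{th.readout} with
\[
\lambda=nr/2,\qquad \delta=n^{-1/3},\qquad \epsilon=\max\{a_n^{-1/2},\lambda^{-1/9}\}.
\]
Let $\hat\bs$ be the direction of $O^{-1}(Z/\lambda,1)$. By \eqref{eq.pj} and Hoeffding's inequality, the probability that $|j/\lambda-1|>\delta$ decreases faster than any power of $n$. On that event the cost is $O(n^2)$ and the loss is bounded, so we may ignore it. The cost is then at most $\frac12\ln n+C\sqrt{a_n}+o(1)$.

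In block $j$ take $\bv=j\bs$. The variable $j-\bs\cdot\bJ$ has a truncated geometric distribution with ratio $(1-\mu)/\mu$, so $\E\langle|\bJ-j\bs|^2\rangle=n/2+O(1)$. By \eqref{eq.moments}, \eqref{eq.readout} and Minkowski's inequality,
\[
\E|O^{-1}(Z/j,1)-\bs|^2\leq\frac{n(1+r)/2+o(n)}{(nr/2)^2}.
\]
Replacing $Z/j$ by $Z/\lambda$ changes the root mean square error by at most $C\delta/\sqrt{\lambda\epsilon}=o(n^{-1/2})$. Finally, the vector $(Z/\lambda,1)$ has length at least one. Normalizing it is the projection onto the unit ball, which does not increase the error.
\end{proof}

\section{The photon cost of the optimal estimator}\label{sec.main}

We return to a completely unknown state.

\begin{theorem}\label{th.main}
(a) Let $\rho_0$ have Bloch length $0<r_0<1$. Let $\varrho_n\to0$, $\sqrt n\,\varrho_n\to\infty$ and $N_n\geq1$. Every sequence of emission protocols with $N(\rho)\leq N_n$ for $\|\rho-\rho_0\|_1\leq\varrho_n$ satisfies
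\begin{equation}\label{eq.lower}
\sup_{\|\rho-\rho_0\|_1\leq\varrho_n}R(\rho)\geq\frac{R_*(r_0)-o(1)}n+c\min\Bigl\{\frac1{N_n^2},\varrho_n^2\Bigr\},
\end{equation}
where $c>0$ depends only on $r_0$.

(b) Let $N_n\geq(\ln n)^2$. For large $n$ there are emission protocols such that, uniformly over all qubit states,
\begin{equation}\label{eq.upper}
N(\rho)\leq N_n,\qquad \sqrt{R(\rho)}\leq\sqrt{\frac{R_*(r)+o(1)}n}+\frac C{N_n}.
\end{equation}

In particular, for $\rho_0$ and $\varrho_n$ as in (a), emission protocols of cost at most $N_n$ can achieve
\[
\limsup_{n\to\infty}\ \sup_{\|\rho-\rho_0\|_1\leq\varrho_n}nR(\rho)=R_*(r_0)
\]
if and only if $N_n/\sqrt n\to\infty$. For $N_n\geq(\ln n)^2$, their minimax risk over all states is of order $1/n+1/N_n^2$.
\end{theorem}

\begin{proof}
The last two statements follow from (a) and (b); for the very last one, take $\varrho_n=\max\{1/N_n,n^{-1/4}\}$.

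(a) Here the constants may depend on $r_0$. Take a smooth prior density $\pi$, obtained by rescaling a fixed density with smooth square root to the ball $|\br-\br_0|\leq\varrho_n$. Then $\|\nabla\sqrt\pi\|_2\leq C/\varrho_n$. Let $\bar R$ be the Bayes risk, and put
\[
V=\E(|\hat\br|-p/n)^2 .
\]
We first show that an optimal estimator must also estimate the total spin:
\begin{equation}\label{eq.remainder}
\bar R\geq\frac{R_*(r_0)-o(1)}n+(1-o(1))V .
\end{equation}

Let $E(d\hat\br)$ be the measurement implemented by the protocol, and let $\bS=2\bJ/n$. For triples of operators $T_a$ depending on $(\br,\hat\br)$, consider the Hilbert seminorm
\[
\|T\|_\pi^2=\sum_a\iint\Tr\bigl(E(d\hat\br)\,T_a\,\rho^{\otimes n}\,T_a^*\bigr)\,\pi(\br)\,d\br .
\]
Then $\bar R=\|\hat\br-\br\|_\pi^2$, and \eqref{eq.moments} gives $\|\bS-\br\|_\pi^2=(3-r_0^2+o(1))/n$. Put $B=\|\hat\br-\bS\|_\pi$.

The multiplication rule of the Pauli matrices gives
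\[
n(S_a-r_a)\rho^{\otimes n}=\sum_d\Bigl(\delta_{ad}-r_ar_d+i\sum_b\varepsilon_{abd}r_b\Bigr)\frac{\partial\rho^{\otimes n}}{\partial r_d}.
\]
Since $\hat\br-\bS$ does not depend on $\br$, we can integrate by parts in its inner product with $\bS-\br$. By the Cauchy--Schwarz inequality, this inner product has modulus at most $\zeta B$, where $\zeta=C/(n\varrho_n)=o(n^{-1/2})$. Hence
\begin{equation}\label{eq.pyth}
\bar R\geq(B-\zeta)^2-\zeta^2+\frac{3-r_0^2+o(1)}n .
\end{equation}

Let $\bar\rho=\int\rho^{\otimes n}\pi\,d\br$. By Lieb's theorem \cite{Lieb}, the function $(\tau,\tau')\mapsto\Tr\sqrt\tau\sqrt{\tau'}$ is jointly concave. It follows that for two priors, $\|\sqrt{\bar\rho}-\sqrt{\bar\rho'}\|_2\leq\|\sqrt\pi-\sqrt{\pi'}\|_2$. Applying this to small rotations of $\pi$, we obtain $\|[J_a,\sqrt{\bar\rho}]\|_2\leq C/\varrho_n$.

We may therefore move $\sqrt{\bar\rho}$ past $\hat r_a-S_a$ in the definition of $B$, at a price $\zeta$:
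\[
(B+\zeta)^2\geq\int\Tr\bigl(E(d\hat\br)\sqrt{\bar\rho}\;|\hat\br-\bS|^2\sqrt{\bar\rho}\bigr).
\]
On block $j$ we have $\hat\br\cdot\bJ\leq j|\hat\br|$ and $|\bJ|^2=j(j+1)$, so
\[
|\hat\br-\bS|^2\geq(|\hat\br|-p/n)^2+4j/n^2 .
\]
As $\bar\rho$ is block diagonal, \eqref{eq.moments} gives $(B+\zeta)^2\geq V+(2r_0-o(1))/n$. In particular $\zeta=o(B)$, and \eqref{eq.remainder} follows from \eqref{eq.pyth}.

Next we bound $V$ from below. Let $q(p,\bw)$ be the joint density of the total spin and of the coherent state direction \eqref{eq.P} under the prior. Let $m$ be the largest even integer not exceeding $c_1n\min\{1/N_n,\varrho_n\}$, where $c_1$ is small. If $m=0$, the last term in \eqref{eq.lower} is $O(n^{-2})$ and we are done. Otherwise, we claim that for large $n$
\begin{equation}\label{eq.overlap}
\sum_{p\geq nr_0/2}\int\min\{q(p,\bw),q(p+m,\bw)\}\,d\bw\geq\tfrac12 .
\end{equation}

To see this, consider the map $\br\mapsto\br'=(1+m/(nr))\br$. It changes the prior by at most $Cc_1$ in total variation. For all $\br$ within distance $2\varrho_n$ of $\br_0$, the following two approximations hold uniformly in total variation.
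\begin{itemize}
\item By \eqref{eq.pj} and the local limit theorem, $p$ is asymptotically a Gaussian with mean $nr$ and variance $n(1-r_0^2)$, discretized on $n+2\mathbb Z$.
\item Given $p$ with $p/n\to r_0$, the distribution of $\bw$ is invariant under rotations about $\bs$. By \eqref{eq.P}, the variable $n(1-\bs\cdot\bw)$ is asymptotically exponential with rate $r_0^2/(1-r_0)$.
\end{itemize}
The vectors $\br$ and $\br'$ have the same direction, and $nr'=nr+m$. Hence the distribution of $(p+m,\bw)$ under $\br$ is within $o(1)$ of that of $(p,\bw)$ under $\br'$. This proves \eqref{eq.overlap}.

Put $\hat p=n|\hat\br|$. In the notation of Theorem \ref{th.compare},
\[
\E(\hat p-p)^2+\E'(\hat p-p-m)^2\geq\frac{m^2}2\bigl(1-\TV(\PP,\PP')\bigr)\geq\frac{m^2}2\Bigl(\frac12-C\frac mp(N+N')\Bigr).
\]
Sum and integrate this against the minimum in \eqref{eq.overlap}. The $q$-average of the cost is at most $N_n$, so
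\[
2n^2V\geq\frac{m^2}2\Bigl(\frac14-C\frac mnN_n\Bigr)\geq\frac{m^2}{16}
\]
if $c_1$ is small enough. Together with \eqref{eq.remainder}, this proves (a).

(b) We need a preliminary estimate $\lambda$ of $j$. Let
\[
M=\lceil(\ln n)^{3/2}\rceil,\qquad \delta=\epsilon=(\ln n)^{-1/8}.
\]
Apply independent Haar random pulses at very short intervals, and count photons until $M$ have arrived. Conditionally on $j$ and on the earlier counts, the spin is maximally mixed after each pulse. In the limit the counts therefore form a Poisson process with rate $\frac23j(j+1)$.

If $T$ is the time of the $M$-th count, put $\lambda=\sqrt{3M/(2T)}$. We stop waiting as soon as $\lambda<n^{1/3}$ is certain. If $\lambda\notin[n^{1/3},n]$, we output $\hat\br=0$. Otherwise we run the procedure of Theorem \ref{th.readout}, followed by that of Lemma \ref{lem.spin} with $\Delta_*=\max\{A_0n/N_n,n^{1/3}\}$ and a large constant $A_0$. We output the projection onto the unit ball of
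\[
\frac2n\,O^{-1}(Z,\hat\jmath),
\]
where $O$ is the product of all pulses up to the heterodyne detection.

By the Chernoff bound for $T$, except with probability $2e^{-cM\delta^2}$, one of the following holds:
\begin{itemize}
\item we have stopped waiting, and $j\leq2n^{1/3}$;
\item $\lambda\in[n^{1/3},n]$ and $|j/\lambda-1|\leq\delta$.
\end{itemize}
The exceptional probability decreases faster than any power of $n$, uniformly in $j$. On the exceptional event the loss is bounded and the later stages cost $O(n^2)$, so it can be ignored. The total cost is then at most $M+C\ln n+CN_n/A_0$, which is at most $N_n$ for large $A_0$ and $n$.

For the risk, take $\bv=n\br/2$ in Lemma \ref{lem.drift}. During the preliminary stage, for $j\geq\frac12$, we have $\nu\leq Cj^2P$ and $\int\sqrt P\,dt\leq CM/j^2$. The latter follows from $\E T^4\leq C(M/j^2)^4$. By \eqref{eq.D}, this stage increases $D$ by at most $CM=o(\sqrt n)$. For $j=0$, it does not change $D$.

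In the first case above, the error $|\bv|$ exceeds the conditional value of $D$ by at most $\sqrt{j(j+1)}=o(\sqrt n)$. In the second case we apply \eqref{eq.readout} to the conditional state, and then Lemma \ref{lem.spin}. Minkowski's inequality and \eqref{eq.moments} give
\[
\frac n2\sqrt{R(\rho)}\leq\Bigl(\frac n4(3-r^2)+\frac n2r\Bigr)^{1/2}+o(\sqrt n)+\frac{Cn}{N_n},
\]
uniformly in $\rho$. This is \eqref{eq.upper}.
\end{proof}

\section{Conclusions}

We have determined how far the read-out of $n$ qubits by collective spontaneous emission can be economized.
\begin{itemize}
\item[I] For known, distinct eigenvalues, optimal estimation costs $(\frac12+o(1))\ln n$ photons.
\item[II] For unknown eigenvalues with $0<r<1$, a cost $N_n$ is enough if and only if $N_n/\sqrt n\to\infty$.
\item[III] Pulses, a delay line, beamsplitters and ordinary detectors attain both limits. An arbitrary quantum memory does not improve on them.
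\end{itemize}
Local asymptotic normality \cite{GK,GJK} separates a qubit state into a quantum part, the eigenvectors, and a classical part, the eigenvalues. In terms of emitted photons, the classical part turns out to be exponentially more expensive than the quantum part. The scheme of \cite{GJK} reads it through a second coupling, to which our lower bounds do not apply. Theorem \ref{th.main} gives the price of doing without that coupling and without the separately measured qubits.

{\bf Remark.} For $N_n=A\sqrt n$ with $A$ a large constant, our bounds place the excess of $nR$ over $R_*$ between $c/A^2$ and $C/A$. We have not determined its exact value. The lower bounds remain true when emitted light is lost, but the constructions assume ideal detection.

\appendix

\section{Appendix: Proof of Theorem \ref{th.compare}}\label{app.compare}

\subsection{The pointer}

Let $j=p/2$. The pointer is a unit vector $\omega=(\alpha,\beta)\in\mathbb C^2$, written in the basis (ground state, excited state). We denote its Bloch vector by $\bw$ and its polar angle by $\theta$, so that $\sin\theta=2|\alpha\beta|$. Initially $\bw$ is the direction in the statement of the theorem.

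At a pulse $u$ we replace $\omega$ by $u\omega$. During emission we let
\[
\dot\alpha=\varsigma j|\beta|^2\alpha,\qquad \dot\beta=-\varsigma j|\alpha|^2\beta ,
\]
where $\varsigma=1$ if $\theta\leq\pi/2$ and $\varsigma=-1$ otherwise. Thus $\dot\theta=-\varsigma j\sin\theta$, and $\varsigma$ is constant between pulses. Define
\[
y=j\sin\theta=p|\alpha\beta|,\qquad \gamma=y^2+j\,1_{\{\varsigma=-1\}},\qquad \Gamma=\int\gamma\,dt ,
\]
where the integral is over the emission so far. All these quantities are functions of the record and of time. We claim that, for the initial state $\ket{p,\bw}$ and $0<\Gamma_0\leq j$,
\begin{equation}\label{eq.abort}
\PP(\Gamma\text{ reaches }\Gamma_0)\leq CN/\Gamma_0 .
\end{equation}

In this subsection, brackets denote expectations conditional on the record. Put $\bv=\langle\bJ\rangle/j$, $\nu=\langle L^*L\rangle$ and
\[
H=j(1-\bw\cdot\bv)\geq0 .
\]
Initially $H=0$. Pulses preserve $H$, and measurements preserve its conditional mean. Let $\perp$ denote the component in the $xy$ plane. During emission, \eqref{eq.genJ} and the motion of the pointer give
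\[
\dot v_z=\nu/j,\quad|\dot\bv_\perp|\leq\sqrt\nu,\quad|\bv_\perp|\leq\sqrt\nu/j,\qquad \dot w_z=\varsigma y^2/j,\quad|\dot\bw_\perp|\leq y,\quad|\bw_\perp|=y/j .
\]
Hence
\begin{equation}\label{eq.H1}
\dot H\leq\nu+2y\sqrt\nu-y^2\varsigma v_z,\qquad 1-H/j\leq(\varsigma v_z)_++y\sqrt\nu/j^2 .
\end{equation}
We have $\varsigma v_z\geq2(\varsigma v_z)_+-1$ and $y\leq j$. Combining the two inequalities in \eqref{eq.H1}, we get
\[
\dot H\leq\nu+4y\sqrt\nu-y^2+2y^2H/j\leq9\nu-\tfrac12y^2+2y^2H/j .
\]

Suppose that $\varsigma=-1$. Since $\nu\geq\langle K\rangle=j(1-v_z)\geq j(-v_z)_+$, the second inequality in \eqref{eq.H1} gives $j-H\leq\nu+\sqrt\nu\leq2\nu+\frac14$. Thus $0\leq H+2\nu-j/2$. Adding this to the previous bound, we obtain in all cases
\[
\dot H\leq11\nu-\tfrac12\gamma+2\gamma H/j .
\]
Multiply by $e^{-2\Gamma/j}$, integrate over the protocol and take expectations. Since $H\geq0$, the result is
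\[
\E\int\gamma\,e^{-2\Gamma/j}dt\leq22N .
\]
If $\Gamma$ reaches $\Gamma_0\leq j$, the integral is at least $e^{-2}\Gamma_0$. This proves \eqref{eq.abort}.

\subsection{The overlap}

Identify spin $p/2$ with the $p$-particle space of two bosonic modes $a,b$, so that $L=a^*b$. Let $q=p+m\leq2p$ and $a_\omega^*=\alpha a^*+\beta b^*$. On the $p$-particle space, $(a_\omega^*)^l$ has norm $\sqrt{(p+l)!/p!}$. Therefore
\[
V_\omega=\kappa\,(a_\omega^*)^m,\qquad \kappa=\sqrt{p!/q!},
\]
is a contraction from the $p$-particle space to the $q$-particle space. It maps $\omega^{\otimes p}$ to $\omega^{\otimes q}$.

Modify the protocol so that it aborts when $\Gamma$ reaches $\Gamma_0$. This is again an emission protocol, with costs at most $N$ and $N'$. Let $\psi_x,\psi_x'$ be its branches for the two initial states, and put
\[
f=\int\langle\psi'_x,V_\omega\psi_x\rangle\,dx .
\]
Initially $f=1$. Measurements preserve $f$. So do pulses, because the pointer rotates with the qubits. During emission the derivative of the integrand is $\langle\psi',(\LL(V_\omega)+\dot V_\omega)\psi\rangle$.

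We have $[L^*,a_\omega^*]=\alpha b^*$ and $[a_\omega^*,L]=-\beta a^*$. With $W=\kappa(a_\omega^*)^{m-2}$, it follows that
\begin{equation}\label{eq.three}
\LL(V_\omega)+\dot V_\omega=\frac m2\,(\alpha b^*a_\omega^*)\,WL-\frac m2\,L^*W\,(\beta a^*a_\omega^*)+m\,(\dot a_\omega^*a_\omega^*)\,W .
\end{equation}
Here $W$ acts on the space of $p$ or $p+2$ particles, and in both cases its norm is at most $1/p$.

To bound the three brackets, note that
\[
\|ab\psi'\|\leq\|L\psi'\|,\qquad \|a^*b^*\psi\|^2\leq\|L\psi\|^2+(p+1)\|\psi\|^2 .
\]
Also $(p+1)|\beta|^4\leq3\gamma$. For $\varsigma=1$ this follows from $|\beta|\leq|\alpha|$, and for $\varsigma=-1$ from $p+1\leq3j$. The brackets are
\begin{align*}
\alpha b^*a_\omega^*&=\alpha^2a^*b^*+\alpha\beta\,b^{*2},\\
\beta a^*a_\omega^*&=\alpha\beta\,a^{*2}+\beta^2a^*b^*,\\
\dot a_\omega^*a_\omega^*&=\varsigma j\bigl(|\beta|^2\alpha^2a^{*2}-|\alpha|^2\beta^2b^{*2}+\alpha\beta(|\beta|^2-|\alpha|^2)\,a^*b^*\bigr).
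\end{align*}
Since $p|\alpha\beta|=y\leq\sqrt\gamma$, we obtain
\begin{align*}
\|(\alpha b^*a_\omega^*)^*\psi'\|&\leq\|L\psi'\|+2\sqrt\gamma\,\|\psi'\|,\\
\|\beta a^*a_\omega^*\psi\|&\leq\|L\psi\|+4\sqrt\gamma\,\|\psi\|,\\
\|(\dot a_\omega^*a_\omega^*)^*\psi'\|&\leq\sqrt\gamma\,\bigl(\|L\psi'\|+2\sqrt\gamma\,\|\psi'\|\bigr).
\end{align*}
By \eqref{eq.three}, the derivative of the integrand has modulus at most
\[
C\frac mp\bigl(\|L\psi\|^2+\|L\psi'\|^2+\gamma\|\psi\|^2+\gamma\|\psi'\|^2\bigr).
\]
At the end of the modified protocol we therefore have
\[
|1-f|\leq C\frac mp\,(N+N'+2\Gamma_0).
\]

On the other hand, $|f|\leq\int\|\psi'_x\|\|\psi_x\|\,dx$. The total variation distance between the two modified records is thus at most $\sqrt{1-|f|^2}\leq\frac14+2|1-f|$.

For any set $\mathcal A$ of records of the original protocol, apply this to the event that the modified protocol does not abort and produces a record in $\mathcal A$. With \eqref{eq.abort}, we get
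\[
\PP(\mathcal A)-\PP'(\mathcal A)\leq\frac14+C\frac mp\,(N+N'+2\Gamma_0)+\frac{CN}{\Gamma_0}.
\]
Taking $\Gamma_0=cp/m\leq j$ with a small constant $c$ proves the theorem. \qed

\section{Appendix: Proof of the estimates \eqref{eq.k12}}\label{app.bd}

Put $g_\pm=(g\pm1)^2/2$ and $c_k=(k+1)(p-k)$. The rates \eqref{eq.bd} are $g_+c_{k-1}$ downwards and $g_-c_k$ upwards. Throughout, $g\geq1$, so that $g_+-g_-=2g$ and $g_-\leq g^2/2$. Write
\[
k_1=\E K,\qquad k_2=\E K(K-1).
\]
The difficulty is that the drift is weak near $k=p$. We first show that mass cannot accumulate there.

{\it The probabilities $\pi_k=\PP(K=k)$ remain nonincreasing in $k$.} We have $\dot\pi_k=F_k-F_{k-1}$, with $F_k=c_k(g_+\pi_{k+1}-g_-\pi_k)$ and $c_{-1}=c_p=0$. If $\pi$ is nonincreasing and $\pi_k=\pi_{k+1}$, then
\[
\dot\pi_k-\dot\pi_{k+1}=2F_k-F_{k-1}-F_{k+1}\geq2g\pi_k(2c_k-c_{k-1}-c_{k+1})=4g\pi_k\geq0 .
\]
So the convex set of nonincreasing probability vectors is invariant. It contains the uniform initial distribution.

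{\it The second moment.} Let
\[
\Phi(k)=2p\sum_{i<k}\frac i{p-i}\geq k(k-1),\qquad \varphi=\E\Phi(K).
\]
For $k\geq2$, the ratio $\Phi(k)/(k(k-1))$ is an average of $p/(p-i)$ over $i<k$ with weights $i$, and so it increases with $k$. A nonincreasing distribution is a mixture of uniform distributions on sets $\{0,\dots,l\}$. Hence
\[
1\leq\frac\varphi{k_2}\leq\frac{\sum_{k\leq p}\Phi(k)}{\sum_{k\leq p}k(k-1)}=\frac{p^2(p-1)}{(p+1)p(p-1)/3}\leq3 .
\]
For $k<p$ we have $c_k(\Phi(k+1)-\Phi(k))=2pk(k+1)$. The generator applied to $\Phi$ is therefore at most $2p\,(g_-k(k+1)-g_+k(k-1))$, and
\[
\dot\varphi\leq2pg\,(-2k_2+gk_1).
\]
Since $k_1\leq1+\sqrt{k_2}$, we have $gk_1\leq4g^2+k_2/10$. Also $2pg=a/t$, where $a=2j/\lambda\geq1.98$. As $1.98\cdot1.9/3>5/4$, it follows that
\[
\dot\varphi\leq-\frac5{4t}\,\varphi+\frac C{\lambda^2t^3}.
\]
We integrate from $t_0=\lambda^{-2}$, where $\varphi\leq C\lambda^2$. This gives $k_2\leq\varphi\leq C\lambda^2(t_0/t)^{5/4}$.

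{\it The first moment.} We have $c_k-c_{k-1}=p-2k$ and $c_{k-1}=pk-k(k-1)$. Thus
\[
\dot k_1=-2g\,(pk_1-k_2)+g_-(p-2k_1)\leq-\frac at\,k_1+\frac{k_2}{\lambda t}+\frac j{4\lambda^2t^2}.
\]
Inserting the bound on $k_2$ and integrating, we find
\[
k_1\leq C\lambda\Bigl(\frac{t_0}t\Bigr)^{5/4}+\frac j{4\lambda^2(a-1)t}.
\]
Since $j^2/(\lambda^2(a-1))\leq1+C\delta$, this completes the proof. \qed

\section{Appendix: Proof of Lemma \ref{lem.count}}\label{app.count}

The constants $C$ below do not depend on $\eta<1/3$. Embed all the blocks in $\ell^2(\mathbb N)$ by means of the bases $\ket l$. Let $T_p=(L^*-L)/\sqrt p$ on block $p$, extended by zero. This is a real antisymmetric tridiagonal matrix, with subdiagonal entries
\[
\tau_l(p)=\sqrt{(l+1)(1-l/p)_+}\,.
\]
The distribution $P_p$ consists of the squared coordinates of the real vector $\xi_p=e^{\theta\sqrt p\,T_p}\ket k$.

{\it A change of $p$ acts like a change of angle.} Suppose that $|\vartheta|\leq C\sqrt{k/p}$. Conjugating $K$ by $e^{\vartheta(L^*-L)}$ gives
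\[
p\sin^2\vartheta+K\cos2\vartheta\pm\tfrac12(L+L^*)\sin2\vartheta .
\]
This matrix is tridiagonal, and its entries within distance $9$ of position $k$ are $O(k)$. Hence, for $0\leq s\leq4\sqrt k$,
\begin{equation}\label{eq.K8}
\|(K+1)^8e^{sT_p}\ket k\|\leq Ck^8 .
\end{equation}
Next we have
\[
|\tau_l(p)-\tau_l(p')|\leq C|p-p'|\Bigl(\frac{(l+1)^{3/2}}{q^2}+\frac{l^8}{q^8}\Bigr).
\]
For $l\leq q/4$ this follows by differentiating in $p$. For $l>q/4$, the left side is at most $C\sqrt{|p-p'|}\leq C|p-p'|$.

Note that $k/q\leq\eta/\Delta\leq q^{-1/4}$, so $(k/q)^8\leq q^{-2}$. Duhamel's formula and \eqref{eq.K8} now give, for $0\leq s\leq4\sqrt k$,
\begin{equation}\label{eq.duhamel}
\|(e^{sT_p}-e^{sT_{p'}})\ket k\|\leq C\frac{k^2}{q^2}|p-p'|\leq Cq^{-1/4}\frac{|p-p'|}\Delta .
\end{equation}
Since $\|T_p\ket k\|\leq\sqrt{2k+1}$, it follows that $\|\xi_p-\xi_{p'}\|\leq C|p-p'|/\Delta$ for every $0<\theta\leq2\sqrt{k/q}$. This proves the first assertion.

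{\it Counting detects the change.} Let $\sigma=\|T_q\ket k\|$. For large $q$ we have $\sqrt k\leq\sigma\leq\sqrt{3k}$ and $\|T_q^2\ket k\|\leq Ck$. Define the real unit vectors
\[
\xi=e^{\sqrt k\,T_q}\ket k,\qquad \xi'=T_q\xi/\sigma .
\]
By \eqref{eq.duhamel} and Taylor's formula,
\[
\|\xi_p-\xi-z_p\xi'\|\leq C(z_p^2+q^{-1/4}),\qquad z_p=\sigma(\theta\sqrt p-\sqrt k).
\]
Consider the two angles $\theta=\sqrt{k/q}$ and $\theta=(1+3\Delta/q)\sqrt{k/q}$. As $p$ ranges over $[q-\Delta,q+\Delta]$, the two resulting ranges of $z_p$ are disjoint intervals contained in $[-C\eta,C\eta]$. For either angle, $|p-p'|\geq\Delta/4$ implies
\[
|z_p-z_{p'}|\geq\frac{k|p-p'|}{3q}\geq\frac\eta{24}.
\]

Each coordinate $\xi(l)+z\xi'(l)$ with $\xi'(l)\neq0$ vanishes for just one value of $z$. So for one of the two intervals, the coordinates which do not vanish on it satisfy $\sum\xi'(l)^2\geq1/2$. We choose the corresponding angle. Those coordinates have constant sign on the interval, so taking absolute values preserves the size of their increments. For $|p-p'|\geq\Delta/4$ we conclude that
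\[
\bigl\|\sqrt{P_p}-\sqrt{P_{p'}}\bigr\|_2\geq\frac\eta{24\sqrt2}-C\eta^2-Cq^{-1/4}\geq\frac\eta{50},
\]
provided that $\eta$ is a small constant and $q$ is large. Since $\TV(P,P')\geq\frac12\|\sqrt P-\sqrt{P'}\|_2^2$, the second assertion follows. \qed

\end{document}
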